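# Trade-off cycles: when qualitative diagnosis speeds up permissive planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A permissive planner responds to an execution failure by diagnosing it and discarding every parameter setting that is qualitatively no better. This paper asks which qualitative theories make that process converge quickly. In our model there are $d$ parameters with $n$ values each. Every kind of failure is monotone in the parameters, with known signs, and a failed execution reports one failure that occurred. If the signs contain no *trade-off cycle*, a condition testable in polynomial time, then $O(d^2\log n)$ failures suffice to find a successful setting or prove that none exists. Some theories need this many. If the signs contain a cycle, every deterministic method needs at least $n$ failures in the worst case.

For any fixed theory, the worst-case number of failures is within a factor $O(\log n)$ of the size of the largest Pareto frontier the signs allow. Its exponent in $n$ can be fractional. Whether that exponent equals a given integer is undecidable.

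*Keywords:* Planning; Learning; Planning bias; Qualitative reasoning; Query complexity; Undecidability

## 1. Introduction

We want to know what a qualitative explanation of failure is worth. DeJong and Bennett [5] prove permissive planning tractable by probing schemata at random, at a cost polynomial in $1/p_{\min}$, where $p_{\min}$ bounds from below the probability of generating a schema. Finely adjustable parameters make $p_{\min}$ tiny, so their robot, GRASPER, works differently. It diagnoses each failure and eliminates all the settings that the diagnosis shows to be at least as bad. For one parameter they observe that this amounts to binary search. With several parameters, a diagnosis may not say which one to change. When does the efficiency of binary search survive?

Consider baking a loaf, with temperature and time as the parameters. The loaf may be raw, which more heat or more time would help. It may be scorched, which less heat would help. Or it may be late, which less time would help. A raw loaf does not tell us which dial to turn. Even so, logarithmically many ruined loaves suffice to find a good setting.

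Now add one reasonable fact to the theory: less time also helps against scorching. Heat and time can then be traded against each other in both directions. The only good setting may lie anywhere along the curve that separates raw from scorched, and a failure at one point of the curve says nothing about the others. One extra sign has changed the worst-case cost from logarithmic to linear.

We show that this example contains the only obstruction. Every theory costs $\Theta(1)$, $\Theta(\log n)$ or $\Omega(n)$ failures, and the case can be read from its signs. Finer questions about the third case are much harder. The cost can be $n^{5/2+o(1)}$, and no algorithm can decide in general whether it is $n^{k+o(1)}$ for a given integer $k$.

Earlier work on related questions falls into three groups. The first concerns search with weak feedback. In the trial-and-error model [3,9], a proposed solution is answered by the name of one violated constraint. Ours is the case of monotone constraints with known signs. The closest results treat two particular theories. If every reply names one coordinate and its direction, $d\log_2 n$ queries suffice [7]. If every reply is a disjunction over all $d\ge2$ coordinates with arbitrary signs, Dereniowski, Gordinowicz and Wróbel [6] show that the cost is $\Theta(n^{d-1})$ for fixed $d$. We treat every set of sign patterns.

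The second group supplies our algorithmic tools. Cutting at a centerpoint [18], discounting by multiplicative weights [14], and relating query cost to certificate size [8] are standard. Our contribution is to identify the families of orthants that have centerpoints. The key is Kotzig's theorem on unique perfect matchings [11], whose other equivalent forms are collected in [21].

The third group concerns undecidability in information theory. Network coding [13], recognition of limits of entropy functions [12,23], and threshold problems for directed index coding [24] are undecidable. We use the group configurations of Kühne and Yashfe [12] and adapt Yashfe's Desargues argument [23]. Those theorems do not give ours directly. Our reduction can impose only symmetric dependencies, and its solutions must be Pareto frontiers, which arbitrary codes need not be. The main new step is to force a group configuration under both restrictions.

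All proofs are in Appendix A.

## 2. A model of qualitative bias adjustment

A *bias* is a setting $x\in X=[n]^d$ of the parameters of a schema, where $[n]=\{1,\dots,n\}$ and $n\ge2$. Parameter $j$ has two complementary *literals*, $j^+$ and $j^-$. Attached to a kind of failure, $j^+$ says that raising parameter $j$ never brings the failure on. The literal $j^-$ says the same of lowering it.

**Definition 1.** A *mode* is a nonempty set of literals, with at most one for each parameter. A *theory* is a set of $m\ge1$ modes. For a mode $C$, write $x\le_C x'$ if $x_j\le x'_j$ for all $j^+\in C$ and $x_j\ge x'_j$ for all $j^-\in C$. Let
$$D_C(x)=\{t\in X: t\le_C x\}.$$
A *world* assigns to each mode $C$ a failure set $F_C\subseteq X$ such that $x\in F_C$ implies $D_C(x)\subseteq F_C$.

The orthant $D_C(x)$ consists of the biases that are qualitatively dominated when $x$ fails in mode $C$. Executing $x$ succeeds if $x$ lies in no failure set. Otherwise the execution reports some mode $C$ with $x\in F_C$. We assume nothing about which one.

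**Definition 2.** A *tuner* knows the theory and $n$, but not the world. It executes biases until one succeeds or it correctly announces that none can. $Q(n)$ is the least worst-case number of failures of a deterministic tuner.

Like the sample complexity in [5], $Q(n)$ measures experience in the world and not computation. Asymptotic notation refers to a fixed theory and growing $n$, except where $d$ is shown.

## 3. Trade-off cycles

**Definition 3.** A *trade-off cycle* is a cyclic sequence of $k\ge2$ literals $l_1,\dots,l_k$, on distinct parameters, such that for each $i$ some mode contains both $l_i$ and the complement of $l_{i+1}$. A theory without one is *acyclic*.

In the second baking theory, (more heat, less time) is a trade-off cycle.

The condition has a convenient graphical form. The *literal graph* has the $2d$ literals as vertices. Two literals are joined if they are complementary or lie in a common mode. The complementary pairs form a perfect matching, and trade-off cycles are exactly its alternating cycles. A theory is therefore acyclic if and only if its literal graph has a unique perfect matching. This can be tested in polynomial time.

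**Theorem 4.** *If a theory has a trade-off cycle, then $Q(n)\ge n$. A randomized tuner that is correct with probability $2/3$ in every world suffers at least $n/3$ expected failures in some world. Both bounds hold even if each execution reports all the modes that fail.*

Thus a more thorough diagnosis does not help.

## 4. Without cycles, bias adjustment is tractable

**Theorem 5.** *Let the theory be acyclic.*

(a) *If no parameter occurs with both signs, then $Q(n)=1$.*

(b) *Otherwise $\log_2 n\le Q(n)\le\lceil d(d+1)\ln n\rceil$.*

(c) *Given any prior on $X$, there is a tuner that suffers at most $(d+1)\ln(1/p)$ failures in every world whose successful biases have prior probability at least $p>0$.*

The bounds do not depend on the number of modes. Part (c) replaces the roughly $1/p$ trials of random probing by a logarithm. The upper bounds in (b) and (c) follow from one lemma.

**Lemma 6.** *For an acyclic theory and any nonnegative weighting $\mu$ of $X$, some bias $x$ satisfies $\mu(D_C(x))\ge\mu(X)/(d+1)$ for every mode $C$.*

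Whatever goes wrong at such a bias, a fixed share of the candidates is eliminated. This suggests the following algorithm, with $\eta=1$ for now.

**Algorithm TUNE**$(\mu,\eta)$.

```
WHILE the total weight is positive DO
  Choose x maximizing the minimum, over modes C, of μ(D_C(x))
  Execute x
  IF it succeeds THEN exit with x
  ELSE multiply μ by 1 − η on D_C(x), where C is the reported mode
END WHILE
Exit, announcing that no bias succeeds
```

### 4.1. The quadratic factor is necessary

The *chain theory* has the $d+1$ modes
$$C_j=\{1^+,\dots,(j-1)^+,j^-\}\quad(1\le j\le d),\qquad C_{d+1}=\{1^+,\dots,d^+\}.$$
It describes a plan in which step $j$ fails when its parameter is too large for the earlier ones, and the goal is missed when the parameters are collectively too small. It is acyclic. Indeed, the lowest-numbered parameter $j$ on a cycle would need $j^-$ to share a mode with a higher-numbered parameter.

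**Theorem 7.** *For the chain theory with $d\ge8$ and $n\ge d^4$, we have $Q(n)\ge\frac1{32}d^2\ln n$.*

### 4.2. Problems that vary

In practice each planning problem has its own failure sets, and no bias need solve them all. Suppose a sequence of problems arrives, each with its own world, and each is attempted once. Let $M$ be the tuner's number of failures. Let $L$ be the number of failures of the best fixed bias in hindsight. We now let TUNE continue after a success.

**Theorem 8.** *For an acyclic theory, TUNE with uniform initial weights and $0<\eta\le1/2$ achieves, on every sequence,*
$$M\le(d+1)\Big((1+\eta)L+\frac{d\ln n}{\eta}\Big).$$
*For the chain theory and any $c<d+1$, no randomized tuner guarantees $\mathbb E M\le c\,\mathbb E L+o(n)$ for all sequence lengths, even when the problems are independent and identically distributed.*

The lower bounds in Theorems 7 and 8 use the freedom to choose which failing mode is reported.

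## 5. The cost of a cycle

**Definition 9.** Fix a world and a mode $C$. Among the biases that avoid all the other modes, take those that are maximal under $\le_C$. Identify any two that agree on the parameters of $C$. The result is the *frontier* of $C$. Let $W_C(n)$ be its largest size over all worlds, and let $W(n)=\max_C W_C(n)$.

A frontier lists the incomparable best attempts at avoiding one failure without causing another. Since it is an antichain, $W_C(n)\le n^{|C|-1}$.

**Theorem 10.** *For every theory,*
$$W(n)\le Q(n)\le\lceil m\,W(n)\,d\ln n\rceil .$$
*The lower bound holds even if all failing modes are reported.*

### 5.1. Theories built from graphs

Let $G$ be an undirected graph with node set $V$. The theory $\mathcal T(G)$ has parameters $y_v,s_v,s'_v$ for each node $v$. Its modes are
$$C_*=\{y_v^+:v\in V\},\qquad A_v=\{s_v^-,s_v'^-\},\qquad B_v=\{y_v^-,s_v^+,s_v'^+\},$$
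and, for each edge $uv$,
$$E_{uv}=\{s_u^+,s_u'^+,s_v^+,s_v'^+\}.$$
Think of each node as a subtask that divides a budget between $s_v$ and $s'_v$. Mode $A_v$ is overspending. Mode $B_v$ is demanding more quality $y_v$ than the division supports. Mode $E_{uv}$ is a conflict between neighboring subtasks, and $C_*$ is insufficient overall quality.

A *$G$-code* is a set $Z\subseteq[n]^V$ in which any two words that agree on the neighbors of a node also agree at that node. These are the objects of guessing games on graphs [19].

**Lemma 11.** *In $\mathcal T(G)$, every mode $C\ne C_*$ has $W_C(n)\le n^2$. There is a $G$-code with $W_{C_*}(n)$ words.*

**Lemma 12.** *Let $U_v\subseteq\mathbb Q^R$, for $v\in V$, be subspaces of dimension at most $N$. Suppose they are orthogonal for distinct nonadjacent nodes, and that*
$$\kappa=\Big(\sum_v\dim U_v-R\Big)\Big/N>0.$$
*Then $W_{C_*}(n)\ge n^{\kappa-o(1)}$.*

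Lemma 12 enforces a linear equation by fixing inner products. The idea goes back to Behrend [2]. Related uses appear in Gowers and Janzer [16] and Vrana and Christandl [22].

**Theorem 13.** *If $G$ is the pentagon, then $\mathcal T(G)$ has $Q(n)=n^{5/2+o(1)}$.*

## 6. The exponent is undecidable

**Theorem 14.** *No algorithm, given a theory and an integer $k$, decides whether $Q(n)=n^{k+o(1)}$. This holds even if all modes but one have at most four literals, and we are promised that either $Q(n)=n^{k+o(1)}$ or $Q(n)=O(n^{k-\varepsilon})$ for some $\varepsilon>0$.*

The theorem follows from four lemmas. We pass from a word in a group to a configuration of dependencies, and from that to a graph.

### 6.1. From words to configurations

Kharlampovich [10] constructed a finitely presented solvable group $H$ with undecidable word problem. Given a word $w$ in its generators, form $H_w$ by adding generators $a,J$ and the relation $J=[a,waw^{-1}]$. If $w=1$ in $H$, then $J=1$ in $H_w$.

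Present $H_w$ by a finite set $S$ of symbols, containing $1$ and $J$ and closed under formal inversion, together with *triples* $(s,t,u)$ meaning $stu=1$. To do so, name the prefixes $\pi_0=1,\pi_1,\dots,\pi_\ell=1$ of each relator $g_1\cdots g_\ell$ and use the triples $(\pi_{i-1},g_i,\pi_i^{-1})$. Add all triples $(s,s^{-1},1)$, and close under cyclic shifts.

**Lemma 15.** *If $w\ne1$ in $H$, then for each $\varepsilon>0$ there are, for some $N$, rational orthogonal $N\times N$ matrices $P_s$ ($s\in S$) with $P_1=I$, $P_J=-I$, and $\operatorname{rank}(P_sP_tP_u-I)\le\varepsilon N$ for every triple.*

Representing a distinguished element by $-I$ is a device familiar from nonlocal games [20].

Let $K_0$ be the following complex. Its vertices are $b_1,b_2,b_3$. For each $s\in S$ it has edges $s_{12},s_{23},s_{31}$, where $s_{ij}$ runs from $b_i$ to $b_j$. For each triple it has a triangle $(s_{12},t_{23},u_{31})$. Obtain $K$ by adding a vertex $b_0$, edges $1_{20},1_{01}$, and the triangle $(1_{12},1_{20},1_{01})$.

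A *polymatroid* is a monotone submodular set function $f$ with $f(\emptyset)=0$. Its values are called ranks. We write $f(A\mid B)=f(A\cup B)-f(B)$, and say that $B$ *determines* $A$ when this is zero. A polymatroid is *almost entropic* if it is a limit of joint entropy functions of finite random variables. This class is closed under positive scaling, restriction and conditioning (see [1,23]).

A polymatroid on the vertices and edges of $K$ *realizes* $K$ if each element has rank 1 and:

- **(R1)** the four vertices have rank 4;
- **(R2)** an edge together with its two ends has rank 2, as do any two of these three elements;
- **(R3)** the three edges of each triangle have rank at most 2;
- **(R4)** the pair $\{1_{12},J_{12}\}$ has rank 2.

**Lemma 16.** *If an almost entropic polymatroid realizes $K$, then $J\ne1$ in $H_w$.*

This is a version of the argument in [23]. We prove it in the form needed here.

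### 6.2. From configurations to graphs

Conditions (R1)–(R4) require both dependence and independence. Lemma 12 lets us express only orthogonality. The next lemma bridges the gap. It is an exact rational analogue of Piron's geometric lemma from quantum logic [17].

Let $\Delta$ consist of the edges of $K$ and eight *spare* indices, and put $r=|\Delta|$. Write $\mathbf 1_e$ for the unit vector of $e$ in $\mathbb Q^\Delta$. A *step* takes pairwise orthogonal nonzero vectors already obtained and produces any nonzero rational vector in their span.

**Lemma 17.** *Let $U$ be a set of edges. Let $x\in\mathbb Q^\Delta$ vanish on the spare indices, and let $x|_U\neq0$ be $x$ with its entries outside $U$ set to zero. From $x$ and the vectors $\mathbf 1_e$ with $e\notin U$, one can effectively obtain $x|_U$ in finitely many steps.*

Let $x_b$ be the indicator vector of the edges at vertex $b$. Apply Lemma 17 to $x_b$ with $U=\{e\}$, for every vertex $b$ and edge $e$ at $b$. Apply it also to $x_{b_1}$ and $x_{b_2}$ with $U=\{1_{12},J_{12}\}$. Both of these last applications yield the indicator vector $\chi$ of that pair.

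Let $Y$ be a finite set of nonzero vectors containing the unit vectors and all vectors in these derivations. For each step, let $Y$ also contain vectors that complete the orthogonal set used in that step to an orthogonal basis of $\mathbb Q^\Delta$.

The graph $G_w$ has a node $(b,x)$ for each vertex $b$ of $K$ and each $x\in Y$, except that the four nodes $(b,\mathbf 1_e)$ are merged into one node, called $e$. It also has a node for each triangle of $K$. We abbreviate $(b,x_b)$ to $b$ and put $\Gamma=\Delta\cup\{b_0,b_1,b_2,b_3\}$. All pairs of distinct nodes are adjacent except the following:

1. $(b,x)$ and $(b,x')$, when $x\cdot x'=0$;
2. a triangle and any member of $\Gamma$ other than its three edges;
3. $(b_1,\chi)$ and $(b_2,\chi)$.

Let $V$ be the node set, and put $k=|V|-r\ge4$.

**Lemma 18.**

(a) *Every $G_w$-code has at most $n^k$ words.*

(b) *If $w\ne1$ in $H$, then $\mathcal T(G_w)$ has $W_{C_*}(n)\ge n^{k-o(1)}$.*

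(c) *If there are $G_w$-codes with $n^{k-o(1)}$ words along an unbounded sequence of values of $n$, then an almost entropic polymatroid realizes $K$.*

## 7. Summary and conclusions

We have classified qualitative theories by the worst-case value of their diagnoses. Without a trade-off cycle, the efficiency of binary search extends to any number of interacting parameters, and varying problems cost a factor of about $d+1$. With a cycle, at least linearly many failures can be forced. The domain expert can tell which case holds before the robot moves. The exact exponent in the second case is governed by Pareto frontiers and admits no decision procedure.

The results have several limits. We assume that the signs are correct and that each reported failure really occurred. The lower bounds range over all monotone worlds, so quantitative knowledge such as linearity may circumvent them. TUNE, as written, takes time polynomial in $n^d$ and $m$, and we do not know whether time polynomial in $d$, $m$ and $\log n$ is possible. Finally, the gap $\varepsilon$ in Theorem 14 depends on the theory. We have not shown that the exponent is impossible to approximate, or that $\log Q(n)/\log n$ converges for every theory.

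## Appendix A. Proofs of lemmas and theorems

**Proof of Theorem 4.** Renumber the parameters and reverse their scales so that $l_i=i^+$. For each $i$, taken modulo $k$, choose a mode containing $i^+$ and $(i+1)^-$. For $i\ne1$, place the set $\{x:x_i<x_{i+1}\}$ in its failure set. For $i=1$, place $\{x:x_1\le x_2\}$ there. Nothing else fails. Call this world 0. It has no successful bias, since $x_1>x_2\ge\dots\ge x_k\ge x_1$ is impossible.

For $c\in[n]$, obtain world $c$ by removing the biases with $x_1=x_2=c$ from the set placed for $i=1$. That set remains closed under domination. In world $c$, every bias with $x_1=\dots=x_k=c$ succeeds.

Worlds 0 and $c$ differ only where $x_1=x_2=c$. In world 0 a deterministic tuner must therefore execute such a bias for every $c$. A randomized tuner must do so with probability at least $1/3$ for every $c$, since its probability of announcing that nothing succeeds differs by at least $1/3$ between the two worlds. All these executions fail. □

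**Proof of Lemma 6.** We induct on $d$, allowing empty modes, whose orthant is the whole space. The cases $d=0$ and $\mu(X)=0$ are trivial, so let $\mu(X)=1$.

Kotzig's theorem [11] states that if a finite nonempty graph has a unique perfect matching, then some edge of that matching is a bridge. Let $j^+j^-$ be such a bridge in the literal graph. Delete it. Call the component of $j^+$ the first side, and all remaining vertices the second side. Every mode lies within one side, as do the two literals of every other parameter. Let the sides contain $d_1$ and $d_2$ other parameters, so that $d_1+d_2+1=d$.

Choose the least $x_j$ satisfying the first of the following inequalities. It then satisfies both:
$$\mu\{t:t_j\le x_j\}\ge\frac{d_1+1}{d+1},\qquad \mu\{t:t_j\ge x_j\}\ge\frac{d_2+1}{d+1}.$$
The modes of the first side, with $j^+$ deleted, form an acyclic theory on $d_1$ parameters. Apply the induction hypothesis to $\mu$ restricted to $\{t_j\le x_j\}$ and projected onto those parameters. This sets them so that each mode of the first side has an orthant of weight at least
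$$\frac1{d_1+1}\cdot\frac{d_1+1}{d+1}=\frac1{d+1}.$$
Treat the second side in the same way, using $\{t_j\ge x_j\}$. The two choices concern disjoint sets of parameters. □

**Proof of Theorem 5.** (a) Set each parameter to its favorable extreme. If this bias fails in mode $C$, then $D_C(x)=X$, so nothing succeeds. One failure is unavoidable in a world where everything fails.

(b) Run TUNE with unit weights and $\eta=1$. No successful bias is ever eliminated. By Lemma 6, fewer than $n^de^{-M/(d+1)}$ biases remain after $M\ge1$ failures. This gives the upper bound.

For the lower bound, take modes containing $j^+$ and $j^-$, with failure sets $\{x_j<c\}$ and $\{x_j>c\}$ for an unknown $c\in[n]$. An adversary can keep at least $\lfloor q/2\rfloor$ of $q$ candidate values at each failure. Eliminating all $n$ therefore takes at least $\log_2n$ failures, and the tuner cannot stop earlier unless it succeeds. A final failure that eliminates the last candidate is consistent with a half-integer value of $c$.

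(c) Start TUNE from the prior. The successful biases keep their weight, so $p\le e^{-M/(d+1)}$. □

**Proof of Theorem 7.** An adversary maintains a set $A$, initially $X$, that is disjoint from all reported orthants. Its reports are consistent with the world whose failure sets are the unions of those orthants. The tuner cannot stop while $A\neq\emptyset$.

Call a parameter *free* if it is not constant on $A$. Before each execution, as long as some free parameter takes one value on more than $|A|/d$ members, the adversary restricts $A$ to that value. This happens at most $d$ times in all, so its total cost is a factor of at most $d^d\le n^{d/4}$.

Suppose that now $|A|>n^{d/2}$. Then more than $d/2$ parameters are free. For the executed bias $x$, the sets $D_{C_j}(x)\setminus\{t:t_j=x_j\}$, for $j\le d$, are pairwise disjoint. Hence
$$\sum_{j\text{ free}}|A\cap D_{C_j}(x)|\le|A|+d\cdot\frac{|A|}{d}=2|A|.$$
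The adversary reports a mode that removes at most a fraction $4/d$ of $A$. Since $1-4/d\ge e^{-8/d}$, after $M$ failures we have $|A|\ge n^{3d/4}e^{-8M/d}$. This exceeds $n^{d/2}$ as long as $M<d^2\ln n/32$. □

**Proof of Theorem 8.** A bias is discounted only on problems where it would have failed. By Lemma 6, each failure multiplies the total weight by at most $1-\eta/(d+1)$. Thus
$$(1-\eta)^L\le n^de^{-\eta M/(d+1)}.$$
The upper bound follows from $-\ln(1-\eta)\le\eta+\eta^2$.

For the lower bound, choose $t\in X$ uniformly. Each problem is independently *hopeless* with probability $1/(d+1)$, meaning that every mode fails everywhere. Otherwise it has $F_C=\{x:t\notin D_C(x)\}$ for each $C$. These sets are closed under domination, and $t$ avoids them all.

If $x$ differs from $t$ in every coordinate, exactly one mode of the chain theory has $t\in D_C(x)$. Report that mode on a hopeless problem. On any other problem, report one of the remaining $d$ modes uniformly. The execution then always fails, and its report is uniform regardless of $t$.

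Take $T=\lfloor\delta n\rfloor$ problems. Until the tuner matches a coordinate of $t$, its observations can be coupled to uniform reports independent of $t$. A match therefore has probability at most $dT/n\le d\delta$. So $\mathbb EM\ge(1-d\delta)T$, while $\mathbb EL\le T/(d+1)$. For small fixed $\delta$, the difference $\mathbb EM-c\,\mathbb EL$ is $\Omega(n)$, and this remains true for some fixed $t$. □

**Proof of Theorem 10.** Take a world and a mode $C$ whose frontier has representatives $x^1,\dots,x^W$, where $W=W(n)$. Replace $F_C$ by $\bigcup_iD_C(x^i)$. Now nothing succeeds. For any $i$, we may remove from $F_C$ the biases that agree with $x^i$ on the parameters of $C$. These are maximal in $F_C$, so the result is again a world, and in it $x^i$ succeeds. The $W$ removed sets are disjoint. As in Theorem 4, a tuner must execute a bias in each.

For the upper bound, we claim that Lemma 6 holds for every theory with $mW$ in place of $d+1$. The proof of Theorem 5(b) then applies. Suppose the claim fails for $\mu$. Then the sets
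$$F_C=\{x:\mu(D_C(x))<\mu(X)/(mW)\}$$
form a world and cover $X$.

Process the modes one at a time. The biases avoiding all the other current failure sets lie in $F_C$. Replace $F_C$ by the union of the orthants of its at most $W$ frontier points. This new set is contained in the old one, and the failure sets still cover $X$. At the end, $X$ is covered by at most $mW$ orthants, each of weight less than $\mu(X)/(mW)$. This is a contradiction. □

**Proof of Lemma 11.** The bounds for $A_v$ and $B_v$ follow from their sizes. Fix a world. Call the coordinatewise maximal pairs $(s_v,s'_v)$ that avoid $A_v$ the *options* of $v$. They form an antichain, so they can be numbered within $[n]$. Raising $s_v$ or $s'_v$ can bring on no mode except $A_v$. A frontier point of $E_{uv}$ is therefore a pair of options, and there are at most $n^2$ of these.

For an option $z_v$, let $\phi_v(z_v)$ be the largest $y_v$ that avoids $B_v$, or 0 if there is none. Call a choice $z$ of options *consistent* if every $\phi_v(z_v)$ is positive and no mode $E_{uv}$ occurs. The frontier of $C_*$ consists of the maximal vectors $(\phi_v(z_v))_v$ with $z$ consistent. For each such vector, select the lexicographically first consistent $z$ producing it.

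Suppose two selected words $z,z'$ agree on the neighbors of $v$. Exchanging their entries at $v$ keeps both consistent. Maximality gives $\phi_v(z_v)=\phi_v(z'_v)$. Lexicographic minimality then gives $z_v=z'_v$. So the selected words form a $G$-code. □

**Proof of Lemma 12.** First observe that a world can impose any lists of at most $n$ options, any qualities $\phi_v$ in $[n]$, and any compatibility relations on the edges. Encode option number $i$ by the pair $(i,n+1-i)$. Let $A_v$ occur when $s_v+s'_v>n+1$. Let $B_v$ be avoided when $(s_v,s_v')$ is coordinatewise at least the pair of an option whose quality is at least $y_v$. Let $E_{uv}$ be avoided when the two pairs are coordinatewise at least those of compatible options. These conditions have the required signs. A bias avoiding $A_v$ and $B_v$ must use exactly the pair of an option.

Fix an integer $q$, and let $\ell=\lfloor(n^{1/(Nq)}-1)/2\rfloor$. The *candidates* at $v$ are the integer points of $U_v^q\subseteq\mathbb Q^{Rq}$ with entries in $[-\ell,\ell]$. There are at most $(2\ell+1)^{Nq}\le n$ of them.

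The tuples $(z_v)\in\prod_vU_v^q$ with $\sum_vz_v=0$ form a rational space of dimension at least $\kappa Nq$. Hence $\Omega(\ell^{\kappa Nq})$ tuples of candidates sum to zero. Their Gram matrices take $O(\ell^{2|V|^2})$ values. Let $(\gamma_{uv})$ be the most frequent one.

Take as options the candidates with $|z_v|^2=\gamma_{vv}$. Declare options at adjacent nodes compatible when $z_u\cdot z_v=\gamma_{uv}$. Inner products between nonadjacent nodes vanish automatically. So every consistent choice satisfies
$$\Big|\sum_vz_v\Big|^2=\sum_{u,v}\gamma_{uv}=0.$$
Choose a real linear functional $\theta$ that is injective on $\mathbb Z^{Rq}$. Let $\phi_v$ number the options in increasing order of $\theta$. Every consistent choice has $\sum_v\theta(z_v)=0$, so distinct consistent choices have incomparable quality vectors. The frontier therefore has size
$$\Omega\big(n^{\kappa-2|V|^2/(Nq)}\big).$$
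Since $q$ is arbitrary, the lemma follows. □

**Proof of Theorem 13.** Index the coordinates of $\mathbb Q^5$ by the edges of the pentagon. Let $U_v$ be spanned by the two edges at $v$. Lemma 12 applies with $\kappa=(10-5)/2$.

The matching bound on codes is known [4], and the proof is short. Let $h$ be the base-$n$ entropy function of a uniformly random codeword. Then
$$4\ge h(1,3)+h(2,4)=h(1,2,3)+h(2,3,4)\ge h(V)+h(2,3).$$
Also $h(V)=h(2,3,5)\le h(2,3)+1$. So $h(V)\le5/2$. Now apply Lemma 11 and Theorem 10. □

**Proof of Lemma 15.** Solvable groups are amenable. So $H$ has finite subsets $\Phi$ that left multiplication by each generator $g$ maps into $\Phi$, apart from an arbitrarily small fraction of their points. Extend each such partial map to a permutation $\sigma_g$ of $\Phi$. Along a sequence of these sets, any fixed word acts as left multiplication by its value on all but $o(|\Phi|)$ points. Thus each relator of $H$ fixes almost all points, while the permutation $\sigma_w$ given by $w$ fixes almost none.

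Let $N=2|\Phi|$ and $P_g=\sigma_g\otimes I_2$. Color $\Phi$ with three colors so that $x$ and $\sigma_wx$ get different colors whenever they are distinct. Assign to the colors the pairwise anticommuting orthogonal matrices
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Let $P_a$ be the resulting block diagonal matrix. Its commutator with $P_wP_aP_w^{-1}$ is $-I_2$ on every block not fixed by $\sigma_w$. With $P_J=-I$, every relator of $H_w$ therefore holds up to rank $o(N)$.

Define $P_1=I$, and define the matrices of inverses and proper prefixes by inversion and multiplication. The product along each triple is then either $I$ or a conjugate of the value of a relator. □

**Proof of Lemma 16.** We use the following consequence of the Ahlswede–Körner lemma [15], given in [1, Propositions 3.13, 3.14 and 3.16].

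> Suppose three sets in an almost entropic polymatroid have rank 2, their pairwise unions have rank 3, and their union has rank 4. Then there is an almost entropic extension by an element of rank 1 that is determined by each of the three sets.

Apply this countably many times, treating every eligible triple of finite sets eventually. We may then assume that such an element always exists. Only ranks of finite sets will be used.

Call two elements of rank 1 *parallel* if together they have rank 1. Parallel elements are interchangeable in every rank computation.

A *spoke* at $b_i$, for $i\in\{1,2,3\}$, is an element $x$ of rank 1 that satisfies (R2) as if it were an edge between $b_0$ and $b_i$. An edge $e$ of $K_0$ between $b_i$ and $b_j$ *links* spokes $x$ at $b_i$ and $x'$ at $b_j$ if $f(x,e,x')\le2$. Any two of $x,e,x'$, together with $b_0$, determine $b_0,b_i,b_j$. So any two have rank 2 and determine the third.

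*Uniqueness.* Suppose $e$ links $x$ to both $x'$ and $x''$. Then $x'$ and $x''$ are determined by $\{x,e\}$, and also by $\{b_0,b_j\}$. These sets have rank 2 and their union has rank 3. Submodularity gives $f(x',x'')\le2+2-3=1$, so $x'$ and $x''$ are parallel. The same argument with $\{x,x'\}$ and $\{b_i,b_j\}$ shows that two edges linking the same spokes are parallel.

*Completion.* Consider a triangle of $K_0$ in which $e$ joins $b_i,b_j$, while $e'$ joins $b_j,b_l$ and $e''$ joins $b_l,b_i$. Suppose $e$ links $x_i$ and $x_j$. Put
$$L_1=\{b_0,b_l\},\qquad L_2=\{x_i,e''\},\qquad L_3=\{x_j,e'\}.$$
By (R1) and (R2), each has rank 2, the unions $L_1\cup L_2$ and $L_1\cup L_3$ have rank 3, and the whole union has rank 4.

The edges $e,e''$ have rank 2, since with $b_i$ they determine three vertices. By (R3) they determine $e'$. So $L_2\cup L_3$ is determined by $\{x_i,e,e''\}$ and has rank at most 3. Adding $b_0$ raises its rank to 4, so its rank is exactly 3.

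Hence some $x_l$ of rank 1 is determined by each of $L_1,L_2,L_3$. Adding either $b_0$ or $b_l$ to $L_2$ gives rank 3, so $f(x_l,b_0)=f(x_l,b_l)=2$. Thus $x_l$ is a spoke at $b_l$. It is linked to $x_i$ by $e''$ and to $x_j$ by $e'$.

*The action.* Call a spoke *live* if some edge links it to another. The spokes $1_{01}$ and $1_{20}$ are live, because $1_{12}$ links them.

The edges of $K_0$ at any vertex are connected under the relation of sharing a triangle. At $b_2$, for example, the triple $(s,1,s^{-1})$ connects $s_{12}$ to $1_{23}$, and $(1,t,t^{-1})$ connects $1_{12}$ to $t_{23}$. The other vertices follow by cyclic symmetry. By completion, every edge at the vertex of a live spoke links it to some spoke.

By uniqueness, each edge of $K_0$ now defines a bijection between the parallel classes of live spokes at its two ends. By completion, the three bijections around a triangle compose to the identity.

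Identify the three sets of classes using $1_{12}$ and $1_{23}$. The triple $(1,1,1)$ makes $1_{31}$ act as the identity too. The triples $(s,1,s^{-1})$ and $(1,s,s^{-1})$ show that $s_{12}$ and $s_{23}$ act alike. By cyclic symmetry, so does $s_{31}$. We obtain a right action of $H_w$ on a nonempty set.

If $J=1$ in $H_w$, then $J_{12}$ and $1_{12}$ link the same spokes. They are therefore parallel, contrary to (R4). □

**Proof of Lemma 17.** Put $p=x|_U$. Every nonzero rational vector vanishing on $U$ is obtainable in one step. Suppose we have obtained $p+a$, where $a\ne0$ vanishes on $U$ and on the spare indices. Set
$$\lambda=\max\Big\{0,\;1-\frac{|p|^2}{4|a|^2}\Big\}.$$
Every nonnegative rational is a sum of four rational squares. So we can find rational vectors $c,c'$, supported on disjoint sets of four spare indices, with
$$|c|^2=|a|^2,\qquad|c'|^2=|p|^2-4(1-\lambda)|a|^2.$$
Since $c$ is orthogonal to $p+a$, we obtain both vectors $p+a\pm c$. The vector $(1-\lambda)(-a\pm c)\pm c'$ vanishes on $U$ and is orthogonal to $p+a\pm c$, with matching signs. Adding, we obtain both vectors
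$$p+\lambda a\pm\big((2-\lambda)c+c'\big).$$
Their inner product is
$$|p|^2+\lambda^2|a|^2-(2-\lambda)^2|a|^2-|c'|^2=0.$$
We therefore obtain their average, $p+\lambda a$.

Each round either reaches $p$ or shortens $a$ by $|p|^2/(4|a|)$. This amount increases from round to round, so the process terminates. Every choice is effective. □

**Proof of Lemma 18.** (a) The $r$ nodes of $\Delta$ are pairwise nonadjacent. A codeword is therefore determined by its entries at the other $k$ nodes.

(b) Take matrices from Lemma 15, and give each edge $e=s_{ij}$ the matrix $P_e=P_s$. We work in $(\mathbb Q^N)^\Delta$, so that $R=rN$. For $e\in\Delta$ and a vertex $b$, let $O_{e,b}=-P_e$ if $e$ is an edge directed into $b$, and let $O_{e,b}=I$ otherwise. Define
$$U_{(b,x)}=\{(x_eO_{e,b}\,\xi)_{e\in\Delta}:\xi\in\mathbb Q^N\}.$$
This space has dimension $N$. For $x=\mathbf 1_e$ it is the whole block $e$, whatever $b$ is, so the merged nodes cause no ambiguity.

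The matrices $O_{e,b}$ are orthogonal. Hence $x\cdot x'=0$ implies $U_{(b,x)}\perp U_{(b,x')}$. On the blocks $1_{12},J_{12}$, the spaces of $(b_1,\chi)$ and $(b_2,\chi)$ are $\{(\xi,\xi)\}$ and $\{(-\xi,\xi)\}$. These are orthogonal as well.

For a triangle $\tau$ with consecutive edges $e,e',e''$, let $U_\tau$ consist of the vectors supported on those three blocks with entries
$$\big(\xi,\;P_e^{\mathsf T}\xi,\;(P_eP_{e'})^{\mathsf T}\xi\big),\qquad\text{where }(P_eP_{e'}P_{e''})^{\mathsf T}\xi=\xi .$$
Its dimension lies between $(1-\varepsilon)N$ and $N$. Pair such a vector with the element of $U_b$ given by $\zeta\in\mathbb Q^N$. At the heads of $e$ and $e'$, the two contributions cancel. At the tail of $e$ the result is $\xi^{\mathsf T}(I-P_eP_{e'}P_{e''})\zeta=0$. The fourth vertex and the other members of $\Delta$ have support disjoint from that of $U_\tau$.

All nonadjacent nodes thus have orthogonal spaces. Lemma 12 applies with $\kappa\ge(1-\varepsilon)|V|-r$, and $\varepsilon$ is arbitrary.

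(c) Take the base-$n$ entropy functions of uniformly random codewords, and pass to a convergent subsequence. The limit $h$ is almost entropic. It satisfies $h(v)\le1$ and $h(V)\ge k$, and each node is determined by its neighbors. Define the dual function
$$g(A)=|A|-h(V)+h(V\setminus A).$$
It is submodular, with $g(\emptyset)=0$ and $g(V)\le r$. For $v\notin A$,
$$g(v\mid A)=1-h\big(v\mid V\setminus(A\cup\{v\})\big)\in[0,1].$$
So $g$ is a polymatroid, and
$$g(v\mid A)=1\quad\text{whenever }v\notin A\text{ has no neighbor in }A.\tag{A.1}$$
In particular $g(\Delta)=g(\Gamma)=g(V)=r$.

Next, $g$ respects the steps of our derivations. Fix $b$, and identify each vector $x\in Y$ with the node $(b,x)$. Suppose a step produces $x$ from an orthogonal set $A$. Let $A'\subseteq Y$ complete $A$ to an orthogonal basis. By (A.1), $g(A)=|A|$ and
$$g(A\cup\{x\})+|A'|=g(A\cup\{x\}\cup A')\le r=|A|+|A'|.$$
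Hence $g(x\mid A)=0$. Determination is transitive, so for each application of Lemma 17,
$$g\big((b,x_b|_U)\ \big|\ (\Delta\setminus U)\cup\{b\}\big)=0.\tag{A.2}$$

For $A\subseteq\Gamma$ define $f(A)=h(A\mid V\setminus\Gamma)$. This is almost entropic, and substituting the definition of $g$ gives
$$f(A)=|A|+g(\Gamma\setminus A)-r .$$
We check that $f$ realizes $K$.

- **(R1).** The complement in $\Gamma$ of the four vertices is $\Delta$, whose $g$-rank is $r$. So the vertices have $f$-rank 4.
- **(R2).** Let edge $e$ have ends $b,b'$. It has no neighbor in $\Gamma\setminus\{e,b,b'\}$. By (A.1) that set has $g$-rank at most $r-1$, so $f(e,b,b')\le2$. By (A.2), the set $\Gamma\setminus\{e,b'\}$ determines $e$ under $g$, and so has $g$-rank $r$. Hence $f(e,b')=2$, and likewise $f(e,b)=2$. Since no element has rank above 1, all vertices and edges have rank 1.
- **(R3).** The node of a triangle has no neighbor in $\Gamma$ outside its three edges. By (A.1), the rest of $\Gamma$ has $g$-rank at most $r-1$. So the three edges have $f$-rank at most 2.
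- **(R4).** Let $U=\{1_{12},J_{12}\}$. By (A.2), the set $\Gamma\setminus U$ determines $(b_1,\chi)$ and $(b_2,\chi)$ under $g$. Together with $\Delta\setminus U$, these form $r$ pairwise nonadjacent nodes. So $g(\Gamma\setminus U)=r$ and $f(U)=2$. □

**Proof of Theorem 14.** The theory $\mathcal T(G_w)$ and the integer $k$ are computable from $w$. Every mode except $C_*$ has at most four literals.

Suppose $w\ne1$ in $H$. Lemmas 11, 18(a) and 18(b) give $W(n)=n^{k+o(1)}$. By Theorem 10, $Q(n)=n^{k+o(1)}$.

Suppose $w=1$ in $H$. Then $J=1$ in $H_w$. By Lemmas 16 and 18(c), there is an $\varepsilon\in(0,1)$ such that all $G_w$-codes have $O(n^{k-2\varepsilon})$ words. Since $k\ge4$, Lemma 11 gives $W(n)=O(n^{k-2\varepsilon})$. By Theorem 10, $Q(n)=O(n^{k-\varepsilon})$.

An algorithm distinguishing these cases would solve the word problem of $H$. □

## References

[1] M. Bamiloshin, O. Farràs and C. Padró, A note on extension properties and representations of matroids, arXiv:2306.15085.

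[2] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* **32** (1946) 331–332.

[3] X. Bei, N. Chen and S. Zhang, On the complexity of trial and error, in: *Proceedings STOC* (2013).

[4] D. Christofides and K. Markström, The guessing number of undirected graphs, *Electron. J. Combin.* **18** (2011).

[5] G.F. DeJong and S.W. Bennett, Permissive planning: extending classical planning to uncertain task domains, *Artif. Intell.* **89** (1997) 173–217.

[6] D. Dereniowski, P. Gordinowicz and K. Wróbel, On multidimensional generalization of binary search, arXiv:2404.13193.

[7] E. Emamjomeh-Zadeh, D. Kempe and V. Singhal, Deterministic and probabilistic binary search in graphs, in: *Proceedings STOC* (2016) 519–532.

[8] T. Hegedűs, Generalized teaching dimensions and the query complexity of learning, in: *Proceedings COLT* (1995).

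[9] G. Ivanyos, R. Kulkarni, Y. Qiao, M. Santha and A. Sundaram, On the complexity of trial and error for constraint satisfaction problems, arXiv:1406.5336.

[10] O. Kharlampovich, A finitely presented solvable group with unsolvable word problem, *Izv. Akad. Nauk SSSR Ser. Mat.* **45** (1981) 852–873.

[11] A. Kotzig, On the theory of finite graphs with a linear factor II, *Mat.-Fyz. Časopis* **9** (1959) 136–159.

[12] L. Kühne and G. Yashfe, On entropic and almost multilinear representability of matroids, preprint (2022).

[13] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Inform. Theory* **69** (2023).

[14] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Inform. and Comput.* **108** (1994) 212–261.

[15] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.* **2** (2002) 147–166.

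[16] W.T. Gowers and B. Janzer, Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques, arXiv:2003.02754.

[17] C. Piron, *Foundations of Quantum Physics* (Benjamin, Reading, MA, 1976).

[18] R. Rado, A theorem on general measure, *J. London Math. Soc.* **21** (1946) 291–300.

[19] S. Riis, Graph entropy, network coding and guessing games, arXiv:0711.4175.

[20] W. Slofstra, Tsirelson's problem and an embedding theorem for groups arising from non-local games, *J. Amer. Math. Soc.* **33** (2020) 1–56.

[21] S. Szeider, On theorems equivalent with Kotzig's result on graphs with unique 1-factors, *Ars Combin.* **73** (2004).

[22] P. Vrana and M. Christandl, Entanglement distillation from Greenberger–Horne–Zeilinger shares, *Comm. Math. Phys.* **352** (2017) 621–627.

[23] G. Yashfe, On the recognition problem for limits of entropy functions, arXiv:2509.06302.

[24] Undecidability of bag query containment and unconditional linear information inequalities, arXiv:2612.24918, Appendix A.
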